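\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\poly}{\operatorname{poly}}

\title{Dense Permuted Reed--Solomon Puzzles\\ Can Be Solved in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{permuted Reed--Solomon puzzle}, each sample consists of $m$ random points from the
$n$-point graph of a random polynomial of degree less than $k$ over $\F_q$, and all points are
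renamed by one secret permutation. The problem arose in private information retrieval and has
recently been used as evidence for the security of pseudorandom codes. A linear attack from 2021
breaks it when $m=n$. Hiding a constant fraction of each graph is conjectured to restore hardness,
and the low-degree advantage is zero up to degree $k$.

We show that this does not give subexponential security. If $q=\poly(n)$, $m=\Omega(n)$ and
$m\ge(1+\varepsilon)k$ for a fixed $\varepsilon>0$, then polynomially many samples and
$n^{O(\log n)}$ time suffice to distinguish the puzzle from random, and even to recover an
equivalent secret key. The condition on $k$ is nearly optimal, since for $m\le k$ there is nothing
to detect. For general $m\ge(1+\varepsilon)k$ the running time is $q^{O((n/m)\log n)}$, and it is
$\poly(q)$ if each sample hides only $n^{1-\Omega(1)}$ points. The algorithm interpolates with high
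multiplicity through subspaces that it reads off from repeated labels.

Our results do not refute polynomial-time hardness when a constant fraction of each graph is
hidden, and they do not extend to substitution noise.
\end{abstract}

\newpage

\section{Introduction}

Many cryptographic assumptions start from an easy algebraic problem and disguise it with a secret
permutation and some randomness. Such assumptions rarely come with a reduction from a standard
problem. Confidence in them rests on the failure of known attacks and on lower bounds against
restricted classes of algorithms.

\paragraph{Low-degree evidence}
A popular lower bound of this kind shows that polynomials of degree $D$ have no advantage in telling
the planted distribution from the null distribution. For symmetric, noisy problems, this is taken
to predict a running time roughly exponential in $D$~\cite{Hop18}. Buhai, Hsieh, Jain and
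Kothari~\cite{BHJK25} refuted the prediction by hiding a Reed--Solomon codeword in a randomly
relabeled graph. Mao~\cite{Mao26} later refuted its polynomial-time form, and B\l{}asiok, Lou, Rosen
and Sudan~\cite{BLRS26} found easy instances of noisy XOR on expanders.

These distributions were designed to be easy. The authors of~\cite{BHJK25} note that permuted
polynomial evaluations also occur in cryptography, and they ask for techniques that could beat
low-degree lower bounds on specific problems. We give such a technique for a permuted interpolation
problem that was designed to be hard.

\paragraph{Permuted puzzles}
The first candidates for doubly efficient private information retrieval~\cite{BIPW17,CHR17} hide
low-degree curves by permuting the points of the ambient space. The following model problem for
these schemes was introduced in~\cite{BIPW17} for $m=n$, and later considered for
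$m<n$~\cite{BW21,BHMW21}.

\begin{definition}[Permuted Reed--Solomon puzzle]\label{def:puzzle}
Let $2\le k\le n\le q$ and $m\le n$. A \emph{key} consists of distinct points
$a_1,\dots,a_n\in\F_q$ and a bijection $\pi$ from $[n]\times\F_q$ to a set of $nq$ \emph{labels}.
The \emph{permuted graph} of $c\in\F_q^n$ is the set $\{\pi(j,c_j):j\in[n]\}$.
\begin{itemize}
\item A sample from the \emph{planted} distribution $\cP$ is a uniform $m$-subset of the permuted
graph of $(f(a_1),\dots,f(a_n))$, where $f$ is a uniform polynomial of degree less than $k$.
\item A sample from the \emph{null} distribution $\cQ$ is a uniform $m$-subset of the permuted graph
of a uniform $c\in\F_q^n$.
\end{itemize}
An algorithm receives independent samples that share one unknown key. Two keys are
\emph{equivalent} if polynomials of degree less than $k$ give the same family of permuted graphs
under both.
\end{definition}

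\begin{conjecture}[Reed--Solomon case of the permuted puzzles conjecture, Conjecture 3.3
in~\cite{CGGMW25}]\label{conj:pp}
Let $q=\poly(n)$, $k=n^{\Omega(1)}$ and $m\le(1-\Omega(1))n$, and let $\pi$ be uniformly random. Then
no polynomial-time algorithm distinguishes samples from $\cP$ from samples from $\cQ$.
\end{conjecture}

The original statement draws the $m$ points with replacement; \Cref@placeholder
Christ, Golowich, Gunn, Moitra and Wichs~\cite{CGGMW25} built pseudorandom codes and language-model
watermarks with plausible \emph{subexponential} security. All earlier constructions had
quasi-polynomial attacks. Their assumption is a variant of the puzzle in which a constant fraction
of the symbols is replaced at random instead of hidden. As evidence for it, they show that it
follows from the permuted puzzles conjecture.

\paragraph{How hard is the puzzle?}
Boyle, Holmgren and Weiss~\cite{BHW19} proved a statistical query lower bound for $m=n$. That case
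was nevertheless broken by Blackwell and Wootters~\cite{BW21} and by Boyle, Holmgren, Ma and
Weiss~\cite{BHMW21}, because a parity check of the code is a linear equation in the indicator
vector of a sample. Subsampling defeats this attack. A parity check involves at least $k+1$
positions, and a sample contains all of them with probability at most $(m/n)^{k+1}$.

Interpolation attacks meet a different obstacle. If the values $f(a_j)$ are visible and only their
positions are permuted, a constant number of noisy codewords can be distinguished from
random~\cite[Theorem 4.5]{CGGMW25}. In the puzzle, however, the algorithm never sees a field
element. Liu and Sakzad~\cite{LS26} study concrete parameters of the substitution variant through a
test that counts agreements between two samples. To our knowledge, no attack running in time
$2^{n^{o(1)}}$ was known for any parameters covered by Conjecture~\ref{conj:pp}.

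\subsection{Our Results}

Our main result recovers the key whenever the samples are dense.

\begin{theorem}[Dense puzzles; see Theorems~\ref{thm:dist} and~\ref{thm:key}]\label{thm:main}
Fix $\varepsilon>0$. Suppose that $q=\poly(n)$, $m=\Omega(n)$ and $m\ge(1+\varepsilon)k$. There are
algorithms that use $\poly(n)$ samples and $n^{O(\log n)}$ time and that, for every key, do the
following with probability $1-O(1/n)$:
\begin{itemize}
\item distinguish $\cP$ from $\cQ$;
\item given samples from $\cP$, output an equivalent key.
\end{itemize}
\end{theorem}

If $m\le k$, then $\cP=\cQ$. So the theorem reaches the statistical threshold up to the factor
$1+\varepsilon$. It allows $k=\Omega(n)$, where the low-degree advantage is zero up to degree
$\Omega(n)$. It also covers the code used in~\cite{CGGMW25}, which has $q\approx n$ and
$k\approx n^{1/5}$. A constant noise rate in their assumption corresponds to $m=\Theta(n)$. Hence
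their reduction from puzzles cannot certify more than quasi-polynomial security for this code.

Theorem~\ref{thm:main} is one point on a general tradeoff.

\begin{theorem}[Other densities; see Theorems~\ref{thm:dist} and~\ref{thm:key}]\label{thm:general}
Fix $\varepsilon>0$ and suppose that $(1+\varepsilon)k\le m\le n\le q$. Both tasks in
Theorem~\ref{thm:main} can be done with $\poly(q)$ samples in time $q^{O((n/m)\log n)}$. If
$m\ge n-n^{1-c}$ for a fixed $c>0$, they can be done in time $\poly(q)$.
\end{theorem}

For example, the original puzzle of~\cite{BIPW17} has $n=q\approx\lambda^2$ and $k=\lambda+1$. It
remains solvable in polynomial time when $q^{0.99}$ points of each graph are hidden. The replacement
proposed in~\cite{BW21} takes $m=100\lambda$ and allows $\lambda^{100}$ samples. There our
distinguisher runs in time $2^{O(\lambda\log^2\lambda)}$, whereas guessing the order of the
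evaluation points costs $2^{\Theta(\lambda^2\log\lambda)}$.

\paragraph{Interpolation through subspaces}
View a batch of $L$ samples as a curve $X\mapsto(f_1(X),\dots,f_L(X))$. We do not know $a_j$, nor any
coordinate of the curve at $a_j$. But repeated labels tell us that certain coordinates are equal.
For large $L$, they place this point of the curve in a known subspace of codimension about $(m/n)L$.

We would like a polynomial that vanishes on all $n$ subspaces. Linear forms are too few, since a
single subspace already uses up a $1-m/n$ fraction of their degrees of freedom. We therefore take
$s$ batches and consider forms that are linear in each batch. In a basis adapted to position $j$, a
typical monomial has about $sm/n$ factors that vanish at $a_j$. When $s$ is of order $(n/m)\log n$,
concentration shows that demanding slightly fewer such factors costs only a $1/n^2$ fraction of the
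degrees of freedom. So we can make this demand at every position at once. Restricted to the curve,
each resulting form has almost $sm$ zeros, counted with multiplicity, and degree less than $sk$. It
must vanish identically, and we test this at one position that was held out.

Interpolation with multiplicities is due to Guruswami and Sudan~\cite{GS99}, and Coppersmith and
Sudan~\cite{CS03} applied it to curves in higher dimensions. Ghoshal, Ishai, Jain and
Sun~\cite{GIJS26} combine high multiplicity with a held-out position in their quasi-polynomial
distinguisher for McEliece public keys. These works interpolate through known points. The new step
here is to interpolate through subspaces of very large dimension, which is what lets the attack
survive the relabeling of the values.

\paragraph{From distinguishing to key recovery}
Our test is correct for every collection of samples, however they were chosen. Following Vadhan's
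equivalence between refutation and learning~\cite{Vad17}, we can therefore boost it into a predictor
for hidden points. This undoes the subsampling. We then finish with the linear equations
of~\cite{BW21,BHMW21} and the algorithm of Sidelnikov and Shestakov~\cite{SS92}.

\subsection{Discussion}

\paragraph{What remains unbroken?}
We fall short of refuting Conjecture~\ref{conj:pp}, which concerns polynomial time. What we refute
is its subexponential strengthening. The sparse puzzle of~\cite{BW21} may well be subexponentially
hard. We do not break the retrieval schemes of~\cite{BIPW17,CHR17} or the pseudorandom codes
of~\cite{CGGMW25}. The latter use substitution noise, and a single wrong symbol can move the curve
off the subspace that we compute. Our results show that subexponential security for those codes
would have to rely on the difference between errors and erasures.

\paragraph{Improving the attack}
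Two questions stand out. Can the dense puzzle be solved in polynomial time? And is the exponential
dependence on $n/m$ necessary? By Theorem~\ref{thm:general}, when $q=\poly(n)$ and
$m\ge(1+\varepsilon)k$, subexponential security requires $n/m$ to be polynomially large, however
large the degree is.

\section{Permuted Puzzles vs Interpolation Through Subspaces}
\label{sec:dist}

In this section, we prove the distinguishing part of Theorems~\ref{thm:main}
and~\ref{thm:general}. From now on,
\[
k\ge2,\qquad 0<\varepsilon\le1,\qquad (1+\varepsilon)k\le m\le n\le q .
\]
Since $m\ge k+1$, we may increase $\varepsilon$ so that $\varepsilon\ge1/k$, and we do so. We set
\begin{equation}\label{eq:s1}
s=\left\lceil\frac{32\,n\ln n}{\varepsilon^2m}\right\rceil .
\end{equation}
If $\varepsilon$ and $c\in(0,1]$ are fixed, $m\ge n-n^{1-c}$ and $n$ is large enough, we may instead
set
\begin{equation}\label{eq:s2}
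s=\lceil 8/(c\varepsilon)\rceil .
\end{equation}
All statements below hold for either choice. In both cases $s\le\poly(n)$.

\begin{theorem}\label{thm:dist}
For every key, the following hold.
\begin{itemize}
\item \textbf{No advantage up to degree $k$:} encode each sample by its indicator vector in
$\{0,1\}^{nq}$. For any number of samples, every real polynomial of degree at most $k$ has the same
expectation under $\cP$ and under $\cQ$.
\item \textbf{Distinguisher:} an algorithm that uses $O(sq^6)$ samples and $q^{O(s)}$ time decides
between $\cP$ and $\cQ$ with error probability $O(1/n)$.
\end{itemize}
\end{theorem}

\begin{remark}[Other ways to subsample]\label{rem:sampling}
Suppose that the set of revealed positions is independent of the values, has a permutation-invariant
law, and has size at least $m$ with constant probability. Discard the smaller samples, and keep a
uniform $m$-subset of each remaining one. This gives the model of Definition~\ref{def:puzzle}. So
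our results also apply to independent erasures, and to positions drawn with replacement as
in~\cite{CGGMW25}.
\end{remark}

\subsection{Preliminaries on Columns}

The $j$-th \emph{column} is the set of labels $\pi(\{j\}\times\F_q)$. As observed
in~\cite{CGGMW25}, the partition into columns is easy to learn.

\begin{lemma}\label{lem:columns}
Under either $\cP$ or $\cQ$, the unordered partition into columns can be computed from
$O(q^4\log q)$ samples in $\poly(q)$ time, with failure probability at most $1/n$.
\end{lemma}

\begin{proof}
Two labels in the same column never occur in the same sample. Since $k,m\ge2$, two labels in
different columns occur together with probability $\frac{m(m-1)}{n(n-1)q^2}\ge(nq)^{-2}$. By a union
bound, all such pairs occur within $\lceil3(nq)^2\ln(nq)\rceil$ samples, except with probability
$1/(nq)$.
\end{proof}

Once the columns are known, we number them arbitrarily and renumber the unknown $a_j$ to match. We
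identify the labels in each column with the \emph{symbols} $\Sigma=[q]$. The key then consists of
the points $a_j$ and bijections $\varphi_j:\Sigma\to\F_q$. A sample is a \emph{word}
$w\in(\Sigma\cup\{\bot\})^n$ with $m$ \emph{revealed} entries $w_j\ne\bot$. We call a word
\emph{valid} if some $f$ of degree less than $k$ satisfies $f(a_j)=\varphi_j(w_j)$ at all of its
revealed entries.

\subsection{The Interpolation Test}

Fix a column $j_0$, and let
\[
J=[n]\setminus\{j_0\},\qquad L=n^2q,\qquad T=sL .
\]
The input to the test consists of $T$ words $x^t\in(\Sigma\cup\{\bot\})^J$, each with at least $m-1$
revealed entries, and $T$ bits $y_t\in\{0,1\}\subseteq\F_q$. We write $t=(b,i)$, where $b\in[s]$ is
the \emph{batch} and $i\in[L]$.

Let $V=\F_q^{L+1}$, with coordinate functions $Z_0,\dots,Z_L\in V^*$. The space $(V^*)^{\otimes s}$
of multilinear forms on $V^s$ has dimension $K=(L+1)^s$.

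\begin{definition}[Interpolation test]\label{def:test}
The test proceeds as follows.
\begin{enumerate}
\item For each $j\in J$ and $b\in[s]$, let
\[
N_{j,b}=\operatorname{span}\bigl\{Z_i-Z_{i'}\;:\;x^{(b,i)}_j=x^{(b,i')}_j\ne\bot\bigr\}\subseteq V^* .
\]
Extend a basis of $N_{j,b}$ to a basis $\mathcal B_{j,b}$ of $V^*$.
\item For each $j\in J$, the $K$ products $\ell_1\otimes\dots\otimes\ell_s$ with
$\ell_b\in\mathcal B_{j,b}$ form a basis of $(V^*)^{\otimes s}$. The \emph{weight} of a product is
the number of $b$ with $\ell_b\in N_{j,b}$. Let $\mu_j\ge0$ be the largest integer such that at most
$K/n^2$ products have weight less than $\mu_j$. Let $I_j$ be the span of the products of weight at
least $\mu_j$.
\item Compute $I=\bigcap_{j\in J}I_j$.
\item Put $\hat y_b=(1,y_{b,1},\dots,y_{b,L})\in V$. Accept if and only if
$F(\hat y_1,\dots,\hat y_s)=0$ for all $F\in I$.
\end{enumerate}
\end{definition}

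The test is deterministic. By Gaussian elimination, it runs in time $\poly(nK)=q^{O(s)}$. We first
show that it rejects random bits, whatever the words are. The argument is a simple version of the
closure bound of Nie and Wang~\cite{NW15}.

\begin{lemma}[Soundness]\label{lem:sound}
For any fixed words $x^t$ and uniform $y\in\{0,1\}^T$, the test accepts with probability at most
$1/n$.
\end{lemma}

\begin{proof}
The space $I$ does not depend on $y$, and each $I_j$ has codimension at most $K/n^2$. So the
annihilator $I^\perp\subseteq V^{\otimes s}$ has dimension at most $K/n$. The test accepts exactly
when $\hat y_1\otimes\dots\otimes\hat y_s\in I^\perp$.

For $\mathbf i\in\{0,\dots,L\}^s$, obtain $y^{\mathbf i}$ from $y$ by flipping bit $(b,i_b)$ in each
batch $b$ with $i_b\ne0$. A flip changes $\hat y_b$ by $\pm e_{i_b}$, and the zeroth coordinate of
$\hat y_b$ is $1$. Thus $\hat y_b$ and its $L$ flips form a basis of $V$. Hence, for every $y$, the
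$K$ tensors associated with the strings $y^{\mathbf i}$ form a basis of $V^{\otimes s}$. At most
$K/n$ of them lie in $I^\perp$. Each $y^{\mathbf i}$ is uniform when $y$ is, so averaging over $y$
and $\mathbf i$ proves the lemma.
\end{proof}

Next, we show that the multiplicities add up to more than the degree.

\begin{lemma}\label{lem:mult}
For every input, $\sum_{j\in J}\mu_j>s(k-1)$.
\end{lemma}

\begin{proof}
Let $p_{j,b}=\dim N_{j,b}/(L+1)$. The dimension of $N_{j,b}$ is the number of words in batch $b$
that reveal column $j$, minus the number of distinct symbols they show there. Since
$(m-1)+(n-1)q\le nq$, every batch satisfies
\begin{equation}\label{eq:mean}
\sum_{j\in J}p_{j,b}\;\ge\;\frac{(m-1)L-(n-1)q}{L+1}\;\ge\;m-1-\frac1n\;=:\;r .
\end{equation}
We have $r\ge(1+\varepsilon)(k-1)$ because $\varepsilon\ge1/n$. Using also $\varepsilon\le 1$ and
$m\ge3$, we get
\begin{equation}\label{eq:slack}
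k-1\le(1-\varepsilon/2)\,r\qquad\text{and}\qquad r\ge m/2 .
\end{equation}

Let $B_j$ be the weight of a uniformly random product in step 2. It is a sum of independent
Bernoulli variables with means $p_{j,1},\dots,p_{j,s}$. For $\theta>0$, define
$\Psi(p)=-\ln(1-p+pe^{-\theta})$. By the maximality of $\mu_j$ and Markov's inequality,
\[
n^{-2}<\Pr[B_j\le\mu_j]\le e^{\theta\mu_j}\,\E e^{-\theta B_j}
=\exp\Bigl(\theta\mu_j-\sum_{b}\Psi(p_{j,b})\Bigr).
\]
The function $\Psi$ is increasing and convex. Take logarithms, sum over $j$, and apply Jensen's
inequality with~\eqref{eq:mean}. Writing $\bar p=r/(n-1)$, we obtain
\[
\theta\sum_{j\in J}\mu_j>s(n-1)\Psi(\bar p)-2n\ln n .
\]
It therefore suffices to find $\theta$ such that
\[
s\Delta\ge2n\ln n,\qquad\text{where }\Delta=(n-1)\Psi(\bar p)-\theta(k-1).
\]

For the choice~\eqref{eq:s1}, take $\theta=\varepsilon/2$. We have
$\Psi(p)\ge p(1-e^{-\theta})\ge p\theta(1-\theta/2)$. So by~\eqref{eq:slack},
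\[
\Delta\ge\theta r\bigl((1-\varepsilon/4)-(1-\varepsilon/2)\bigr)=\varepsilon^2r/8\ge\varepsilon^2m/16 .
\]

For the choice~\eqref{eq:s2}, take $\theta=c\ln n$. For large $n$ we have $1-\bar p\le2n^{-c}$, and
hence $\Psi(\bar p)\ge\theta-\ln3$. So by~\eqref{eq:slack} and $r\le n-1$,
\[
\Delta\ge(n-1)(\varepsilon\theta/2-\ln3)\ge(c\varepsilon/4)\,n\ln n .
\]
In both cases $s\Delta\ge2n\ln n$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
Fix two distinct symbols $z_0,z_1$. Let $w^1,\dots,w^T$ be any valid words, each with at least $m$
revealed entries, such that $w^t_{j_0}=z_{y_t}$. Let $x^t$ be the restriction of $w^t$ to $J$. Then
the test accepts the words $x^t$ with the bits $y_t$.
\end{lemma}

\begin{proof}
Let $\tilde f_t$ be a polynomial witnessing that $w^t$ is valid. Put $\beta_0=\varphi_{j_0}(z_0)$ and
$\beta_1=\varphi_{j_0}(z_1)$, and set $f_t=(\tilde f_t-\beta_0)/(\beta_1-\beta_0)$. Then
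$f_t(a_{j_0})=y_t$. Moreover, $f_t(a_j)=f_{t'}(a_j)$ whenever $x^t_j=x^{t'}_j\ne\bot$. Define the
curves
\[
\mathbf f_b(X)=\bigl(1,f_{b,1}(X),\dots,f_{b,L}(X)\bigr),\qquad b\in[s].
\]
For every $\ell\in N_{j,b}$, the polynomial $\ell(\mathbf f_b(X))$ is divisible by $X-a_j$.

Let $F\in I$, and let $G(X)=F(\mathbf f_1(X),\dots,\mathbf f_s(X))$. For each $j\in J$, the form $F$
is a linear combination of products of weight at least $\mu_j$. So $(X-a_j)^{\mu_j}$ divides $G$. The
$a_j$ are distinct and $\deg G\le s(k-1)$, so Lemma~\ref{lem:mult} forces $G=0$. Finally,
$\mathbf f_b(a_{j_0})=\hat y_b$, and therefore $F(\hat y_1,\dots,\hat y_s)=G(a_{j_0})=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dist}}

\begin{proof}
A monomial of degree at most $k$ involves at most $k$ columns of each sample. Any $k$ values of a
uniform polynomial of degree less than $k$ are independent and uniform. This proves the first
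statement.

For the second statement, use the following algorithm.
\begin{enumerate}
\item Find the columns by Lemma~\ref{lem:columns}. Fix a column $j_0$ and distinct symbols $z_0,z_1$.
\item Draw $Tn^2q\le sq^6$ fresh samples, and keep the first $T$ that show $z_0$ or $z_1$ in column
$j_0$. Let $y_t$ record which symbol is shown, and let $x^t$ be the rest of the word.
\item Output ``planted'' if the interpolation test accepts, and ``null'' otherwise.
\end{enumerate}
Under either distribution, a sample qualifies in step 2 with probability $2m/(nq)$. By Markov's
inequality for the waiting time, step 2 finds $T$ samples except with probability $1/n$.

\emph{Null case.} The symbol in column $j_0$ is uniform and independent of the rest of the word. So
$y$ is uniform and independent of the $x^t$. By Lemma~\ref{lem:sound}, the test accepts with
probability at most $1/n$.

\emph{Planted case.} All the words are valid, so the test accepts by Lemma~\ref{lem:complete}.
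\end{proof}

\section{Permuted Puzzles vs Learning}
\label{sec:key}

In this section, we prove the key recovery part of Theorems~\ref{thm:main} and~\ref{thm:general}. We
keep the parameters and notation of Section~\ref{sec:dist}.

\begin{theorem}\label{thm:key}
There is an algorithm that uses $\poly(q)$ samples from $\cP$ and $q^{O(s)}$ time and that, for every
key, outputs an equivalent key with probability $1-O(1/n)$.
\end{theorem}

Lemma~\ref{lem:learn} fills in the hidden entries of a sample, and Lemma~\ref{lem:linear} extracts a
key from complete words. We combine them in Section~\ref{sec:finish}.

\subsection{Predicting the Hidden Symbols}

The next lemma does not require the polynomials or the revealed positions to be uniform. Its proof
follows Vadhan~\cite{Vad17}: it combines a hybrid argument with boosting~\cite{FS97} and Occam's
razor~\cite{BEHW87}. We give the details to show that the number of samples stays polynomial.

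\begin{lemma}\label{lem:learn}
Fix a column $j_0$ and $\delta\in(0,1)$. Let $\mathcal D$ be any distribution on valid words that
reveal at least $m$ entries, including entry $j_0$. From $\poly(q/\delta)$ samples of $\mathcal D$,
one can construct a predictor $H$ such that, with probability at least $1-\delta$,
\[
\Pr_{w\sim\mathcal D}\bigl[H(w|_J)\ne w_{j_0}\b\bigr]\le\delta .
\]
Constructing $H$ takes expected time $q^{O(s)}\poly(1/\delta)$, and the same bound holds for
evaluating it.
\end{lemma}

\begin{proof}
Draw $M$ training words, with $M$ chosen below. Fix distinct symbols $z_0,z_1$, and consider the
training words that show one of them in column $j_0$. Regard each as an \emph{example} $(x,y)$, where
$x=w|_J$ and $w_{j_0}=z_y$. We first build a classifier that is correct on all these examples. If
there are none, any constant classifier will do.

\emph{A weak classifier.} Let $\mathcal U$ be any distribution on the examples. Draw $T$ examples
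independently from $\mathcal U$. Let $A_t$ be the probability that the test accepts when the first
$t$ bits are kept and the others are replaced by uniform bits. Lemmas~\ref{lem:sound}
and~\ref{lem:complete} give $A_0\le1/2$ and $A_T=1$.

A \emph{context} $\xi$ consists of a uniform index $t\in[T]$ and the other $T-1$ inputs to the test.
These are examples drawn from $\mathcal U$, with true bits before position $t$ and uniform bits after
it. Let $\mathsf{Test}_\xi(x,y)\in\{0,1\}$ indicate acceptance when $(x,y)$ is placed in position
$t$, and set
\[
h_\xi(x)=\mathsf{Test}_\xi(x,1)-\mathsf{Test}_\xi(x,0)\in\{-1,0,1\}.
\]
A uniform bit equals the true bit with probability $1/2$. Therefore
\[
\E_\xi\,\E_{(x,y)\sim\mathcal U}\bigl[(2y-1)h_\xi(x)\bigr]
=\frac1T\sum_{t=1}^T2(A_t-A_{t-1})\ge\frac1T .
\]
Put $\gamma=1/(4T)$. The inner expectation is at most $1$, so it is at least $2\gamma$ with
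probability at least $2\gamma$ over $\xi$. We can compute it exactly on the training set. Hence we
find such a context in at most $2T$ trials in expectation.

\emph{Boosting.} Give each example weight $1$, and repeat the following for
$R=\lfloor\gamma^{-2}\ln M\rfloor+1$ rounds. Let $\mathcal U$ be proportional to the weights, find
$h_\xi$ as above, and multiply the weight of each example $(x,y)$ by $1-\gamma(2y-1)h_\xi(x)$. The
final total weight is at most $Me^{-2\gamma^2R}<e^{-\gamma^2R}$.

Let $h$ be the sum of the $R$ classifiers. We have $1-u\ge e^{-u-u^2}$ for $|u|\le1/2$. So an example
with $(2y-1)h(x)\le0$ would by itself have weight at least $e^{-\gamma^2R}$, which is impossible.
Thus the sign of $h$ is correct on every example.

\emph{Generalization.} Do this for every pair of symbols. Let $H$ output the symbol that wins against
all the others, or a default symbol if none does. Then $H$ is correct on all $M$ training words. It
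is specified by at most $q^2R$ contexts, each of $\poly(q)$ bits. So $H$ belongs to a fixed family of
at most $2^{\poly(q)\ln M}$ functions. The probability that some member of this family has error
above $\delta$ and fits the training set is at most $2^{\poly(q)\ln M}e^{-\delta M}$. This is at most
$\delta$ for a suitable $M=\poly(q/\delta)$. The running time is that of $\poly(q/\delta)$ calls to
the test.
\end{proof}

\subsection{Recovering the Key from Complete Words}

A word is \emph{complete} if all its entries are revealed. A \emph{generalized Reed--Solomon} (GRS)
code is a code of the form $\{(v_jf(a_j))_{j\in[n]}:\deg f<k\}$, with distinct $a_j\in\F_q$ and
nonzero $v_j\in\F_q$.

\begin{fact}[Sidelnikov--Shestakov~\cite{SS92}]\label{fact:ss}
Given a generator matrix of a GRS code with $2\le k<n\le q$, one can find in $\poly(q)$ time distinct
$a'_j\in\F_q$ and nonzero $v'_j\in\F_q$ that define the same code.
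\end{fact}

The case $k=n-1$ is immediate: the code has a single parity check, and any distinct $a'_j$ can be
used.

\begin{lemma}\label{lem:linear}
From $N=\lceil q^2(q^2+2)\ln q\rceil+1$ independent uniform complete valid words, one can compute an
equivalent key in expected time $\poly(q)$, with failure probability at most $1/n$.
\end{lemma}

\begin{proof}
Let $w^0$ be the first word, and let $f_0$ be its polynomial. Replacing each $\varphi_j$ by
$\varphi_j-f_0(a_j)$ does not change the valid words. So we may assume that $\varphi_j(w^0_j)=0$ for
all $j$. By Lagrange interpolation, there are nonzero $u_{\ell j}\in\F_q$ such that a complete word
is valid if and only if
\begin{equation}\label{eq:lagrange}
\varphi_\ell(w_\ell)=\sum_{j=1}^ku_{\ell j}\,\varphi_j(w_j)\qquad\text{for all }\ell>k .
\end{equation}

\emph{The linear system.} Fix $\ell>k$. The unknowns are functions
$g_1,\dots,g_k,g_\ell:\Sigma\to\F_q$ that vanish at the corresponding symbols of $w^0$. Each of the
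other $N-1$ words gives the linear equation
\begin{equation}\label{eq:system}
g_\ell(w_\ell)=\sum_{j=1}^kg_j(w_j).
\end{equation}
Every additive map $h:\F_q\to\F_q$ gives a solution
\begin{equation}\label{eq:solutions}
g_\ell=h\circ\varphi_\ell,\qquad g_j=h\circ(u_{\ell j}\varphi_j)\quad(j\le k).
\end{equation}
We claim that any other choice of the unknowns violates~\eqref{eq:system} with probability at least
$q^{-2}$ over a uniform complete valid word.

Write $g_\ell=G\circ\varphi_\ell$ and $g_j=G_j\circ(u_{\ell j}\varphi_j)$, so that $G(0)=G_j(0)=0$.
Then~\eqref{eq:system} reads $G(x_1+\dots+x_k)=\sum_jG_j(x_j)$ for uniform $x\in\F_q^k$.

Suppose first that $G$ is not additive. Fix $x_3,\dots,x_k$, with sum $x_*$. If the equation held for
all $x_1,x_2$, then $x\mapsto G(x+x_*)-G(x_*)$ would equal both $G_1$ and $G_2$, and would be
additive. As $G(0)=0$, this would make $G$ additive. So at least one of the $q^2$ pairs $(x_1,x_2)$
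violates the equation.

Suppose next that $G$ is additive. The equation becomes $\sum_j(G-G_j)(x_j)=0$. Some $G-G_j$ is
nonzero and vanishes at $0$, so it is not constant. For any fixed values of the other variables, some
value of $x_j$ then violates the equation. This proves the claim.

There are at most $q^{q^2}$ choices of the unknowns for each $\ell$. By a union bound, with
probability at least $1-n/q^2\ge1-1/n$, the solutions for every $\ell$ are exactly those
in~\eqref{eq:solutions}. Assume this from now on.

\emph{Identifying the columns with each other.} A uniform solution corresponds to a uniform additive
map $h$, which is invertible with probability more than $1/4$. We can recognize this case, since then
$g_\ell$ is a bijection. So we can compute, for all $\ell>k\ge j$, the bijections
\[
\tau_{\ell j}=g_\ell^{-1}\circ g_j=\varphi_\ell^{-1}\circ(u_{\ell j}\varphi_j).
\]
We can also compute the operation $z\oplus z'=g_1^{-1}(g_1(z)+g_1(z'))$ on the symbols of column $1$.
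It corresponds to field addition under $\varphi_1$. Define
\[
\rho_j=\tau_{k+1,1}^{-1}\circ\tau_{k+1,j}\quad(j\le k),\qquad
\rho_\ell=\tau_{\ell1}^{-1}\quad(\ell>k).
\]
For every $j\in[n]$, we have $\varphi_1\circ\rho_j=v_j\varphi_j$ for some nonzero $v_j$. Let $C$ be
the GRS code with points $a_j$ and multipliers $v_j$. It is defined by the equations
$c_\ell=\sum_{j\le k}\kappa_{\ell j}c_j$, where $\kappa_{\ell j}=v_\ell u_{\ell j}/v_j$. The known map
$S_{\ell j}=\rho_\ell\circ\tau_{\ell j}\circ\rho_j^{-1}$ corresponds under $\varphi_1$ to
multiplication by $\kappa_{\ell j}$. So~\eqref{eq:lagrange} is equivalent to
\begin{equation}\label{eq:abstract}
\rho_\ell(w_\ell)=\bigoplus_{j=1}^kS_{\ell j}\bigl(\rho_j(w_j)\bigr)\qquad\text{for all }\ell>k .
\end{equation}

\emph{Recovering the field.} Under pointwise $\oplus$ and composition, the maps $S_{\ell j}$ generate
a field $\mathbb K$. It is isomorphic to the subfield of $\F_q$ generated by the $\kappa_{\ell j}$,
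so we can list its elements. Compute an embedding $\iota:\mathbb K\to\F_q$ by sending a primitive
element to a root of its minimal polynomial. Every embedding of a subfield of $\F_q$ into $\F_q$
extends to an automorphism. Hence $\iota(S_{\ell j})=\sigma(\kappa_{\ell j})$ for some automorphism
$\sigma$ of $\F_q$.

Both $(\Sigma,\oplus)$ and $\F_q$ are now vector spaces over $\mathbb K$, of the same dimension. By
matching bases, compute an additive bijection $\psi:\Sigma\to\F_q$ with
$\psi(S(z))=\iota(S)\psi(z)$ for all $S\in\mathbb K$. Applying $\psi$ to~\eqref{eq:abstract} shows
that $w$ is valid if and only if $(\psi(\rho_j(w_j)))_j\in\sigma(C)$.

The code $\sigma(C)$ is a GRS code, and the entries $\iota(S_{\ell j})$ give us a generator matrix
for it. Let $a'$ and $v'$ be the output of Fact~\ref{fact:ss}. The points $a'_j$ and the bijections
$\varphi'_j=(\psi\circ\rho_j)/v'_j$ define the same complete valid words as the true key. So they
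form an equivalent key.
\end{proof}

\subsection{Finishing the Proof}
\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Find the columns by Lemma~\ref{lem:columns}. Let $N$ be as in Lemma~\ref{lem:linear}, and put
$\delta=1/(n^2N)$. For each column $j$, let $\mathcal D_j$ be $\cP$ conditioned on revealing column
$j$. Apply Lemma~\ref{lem:learn} to $\mathcal D_j$, using rejection sampling, to obtain a predictor
$H_j$. With probability at least $1-n\delta$, all $n$ predictors have error at most $\delta$.

Draw $N$ fresh samples. To fill in a hidden entry $j$ of a sample, hide one of its $m$ originally
revealed entries at random and apply $H_j$. Conditioned on $j$ being hidden, the input to $H_j$
reveals a uniform $(m-1)$-subset of $[n]\setminus\{j\}$, independently of the polynomial. This is
exactly its distribution under $\mathcal D_j$. So all entries of all $N$ samples are filled in
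correctly, except with probability $nN\delta=1/n$.

The true completions are independent uniform complete valid words. Hence Lemma~\ref{lem:linear} gives
an equivalent key, and the total failure probability is $O(1/n)$. Finally, stop the algorithm if it
exceeds $n$ times our bound on its expected running time or on its expected number of samples. This
adds $O(1/n)$ to the failure probability.
\end{proof}

\begin{thebibliography}{CGGMW25}

\bibitem[BEHW87]{BEHW87} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth.
Occam's razor. \emph{Information Processing Letters}, 1987.

\bibitem[BHJK25]{BHJK25} R.-D.~Buhai, J.-T.~Hsieh, A.~Jain, and P.~K.~Kothari.
The quasi-polynomial low-degree conjecture is false. arXiv, May 2025.

\bibitem[BHMW21]{BHMW21} E.~Boyle, J.~Holmgren, F.~Ma, and M.~Weiss.
On the security of doubly efficient PIR. Cryptology ePrint Archive, 2021.

\bibitem[BHW19]{BHW19} E.~Boyle, J.~Holmgren, and M.~Weiss.
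Permuted puzzles and cryptographic hardness. In \emph{TCC}, 2019.

\bibitem[BIPW17]{BIPW17} E.~Boyle, Y.~Ishai, R.~Pass, and M.~Wootters.
Can we access a database both locally and privately? In \emph{TCC}, 2017.

\bibitem[BLRS26]{BLRS26} J.~B\l{}asiok, P.~Lou, A.~Rosen, and M.~Sudan.
Expanders meet Reed--Muller: easy instances of noisy $k$-XOR. arXiv:2604.04188, 2026.

\bibitem[BW21]{BW21} K.~Blackwell and M.~Wootters.
A note on the permuted puzzles toy conjecture. arXiv:2108.07885, 2021.

\bibitem[CGGMW25]{CGGMW25} M.~Christ, N.~Golowich, S.~Gunn, A.~Moitra, and D.~Wichs.
Improved pseudorandom codes from permuted puzzles. arXiv:2512.08918, 2025.

\bibitem[CHR17]{CHR17} R.~Canetti, J.~Holmgren, and S.~Richelson.
Towards doubly efficient private information retrieval. In \emph{TCC}, 2017.

\bibitem[CS03]{CS03} D.~Coppersmith and M.~Sudan.
Reconstructing curves in three (and higher) dimensional space from noisy data. In \emph{STOC}, 2003.

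\bibitem[FS97]{FS97} Y.~Freund and R.~Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 1997.

\bibitem[GIJS26]{GIJS26} A.~Ghoshal, Y.~Ishai, A.~Jain, and N.~Sun.
Quasipolynomial cryptanalysis of the McEliece cryptosystem (or: PIR meets McEliece).
Cryptology ePrint Archive, 2026.

\bibitem[GS99]{GS99} V.~Guruswami and M.~Sudan.
Improved decoding of Reed--Solomon and algebraic-geometry codes.
\emph{IEEE Transactions on Information Theory}, 1999.

\bibitem[Hop18]{Hop18} S.~Hopkins.
\emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.

\bibitem[LS26]{LS26} S.~Liu and A.~Sakzad.
Concrete cryptanalysis of the permuted Reed--Solomon pseudorandom code for LLM watermarking.
arXiv:2611.39688, 2026.

\bibitem[Mao26]{Mao26} S.~Mao.
The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.

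\bibitem[NW15]{NW15} Z.~Nie and A.~Y.~Wang.
Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry.
\emph{Journal of Combinatorial Theory, Series A}, 2015.

\bibitem[SS92]{SS92} V.~M.~Sidelnikov and S.~O.~Shestakov.
On insecurity of cryptosystems based on generalized Reed--Solomon codes.
\emph{Discrete Mathematics and Applications}, 1992.

\bibitem[Vad17]{Vad17} S.~Vadhan.
On learning vs.\ refutation. In \emph{COLT}, 2017.

\end{thebibliography}

\section*{Errata}
Two typographical slips remain in the source above and must be fixed before it will compile. After
Conjecture~\ref{conj:pp}, the text \verb|\Cref@placeholder| should read
``Remark~\ref{rem:sampling} covers that version.'' In the display of Lemma~\ref{lem:learn}, the stray
\verb|\b| should be deleted. Neither affects any statement or proof.

\end{document}
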